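# Matching the Optimal Cost in Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bicriteria algorithms for $k$-median and $k$-means usually open extra centres and still pay more than the optimum. We ask how many centres a polynomial-time algorithm needs in order to pay *at most* the optimal cost of $k$ centres, while discarding no more than the permitted $z$ outliers.

Our main focus is on doubling metrics in which a centre may be opened at any data point. There we show that $k+\lceil\epsilon k\rceil$ centres suffice, and that multiswap local search finds them with swaps of size polynomial in $1/\epsilon$. A second algorithm has the same guarantee and runs in time $f(\epsilon)$ times a fixed polynomial. In particular, $k+1$ centres that match the best $k$ centres can be found in fixed-parameter time, although finding the best $k$ centres is W[2]-hard. If data points are not available as centres, $\Omega(k\log n)$ centres are needed.

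We also study Euclidean $k$-means in arbitrary dimension, where outliers change the answer. Without outliers, $2^{O(k)}\log n$ centres suffice. With outliers, and assuming the Exponential Time Hypothesis, $\exp(\log^{0.49}n)$ centres do not suffice even for $k=1$.

## 1 Introduction

A clustering is judged by its cost, by its number of centres, and by the number of points it discards. In *clustering with outliers* we are given $n$ points $X$ and candidate centres $F$ in a metric $\delta$, along with integers $k$ and $z$. For an exponent $q\ge1$, the cost of $S\subseteq F$ is the sum of the $n-z$ smallest values $\delta(j,S)^q$, $j\in X$. We write $OPT_k$ for the least cost of $k$ centres. The cases $q=1$ and $q=2$ are $k$-median and $k$-means with outliers.

Friggstad, Khodamoradi, Rezapour and Salavatipour [13] proved that local search with $(1+\epsilon)k$ centres has cost at most $(1+\epsilon)OPT_k$ in doubling metrics and in minor-closed graph metrics. They remark that in the minor-closed case a true local optimum costs at most $OPT_k$. Their analysis of doubling metrics has no such consequence, because it moves points to centres that are only approximately as close.

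This raises the question of the present paper: *how many centres does it take to remove the error in the cost altogether?* Equivalently, how well can one approximate the fewest centres that meet a hard budget on cost and outliers?

One might run an approximation scheme and then spend $\epsilon k$ centres to pay for its error, but extra centres can be worth too little. On a line, put a heavy point at $0$ and $2^{q(L-i)}$ points at $2^i$ for $i=1,\dots,L$, where $L=\Theta(\log n)$. All $L$ locations contribute equally to $OPT_1$, and a second centre saves only an $O(1/L)$ fraction. On $k$ distant copies, this approach needs accuracy about $\epsilon/\log n$. At that accuracy the known schemes for doubling metrics take superpolynomial time.

### 1.1 Related work

Clustering with outliers was introduced by Charikar et al. [4]. In general metrics, Chen [5] gave the first true constant-factor approximation for $k$-median with outliers. See [15, 20, 25] for better constants and for $k$-means.

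Without outliers, local search is a PTAS in doubling and minor-closed metrics [9, 14]. Cohen-Addad, Feldmann and Saulpic [7] gave near-linear-time schemes for doubling metrics, including a bicriteria scheme with outliers; see [8] for faster Euclidean versions. All of these lose a factor $1+\epsilon$ in cost. For $k$-centre, it is pointed out in [7] that attaining the optimal radius with $(1+\epsilon)k$ centres requires time $n^{\Omega(1/\sqrt\epsilon)}$.

The closest earlier work is by Bandyapadhyay and Varadarajan [1], on $k$-means without outliers in $\mathbb R^d$ with centres allowed anywhere. They state a $(1+\epsilon,1+\epsilon)$ guarantee, but their reassignment of points is lossless. It uses the Voronoi separators of Bhattiprolu and Har-Peled [3], which place new centres on a sphere so that no point is worse off. We borrow from [1] the scheme of peeling off balls while inserting new centres. Protecting every point individually is impossible in doubling metrics (Section 5.1), so we need a different tool.

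For arbitrary assignment costs, a factor $O(\log n)$ in the number of centres gives near-optimal cost [21] and even optimal cost [24]. For Euclidean $k$-means in high dimension, the ratio achievable with $\beta k$ centres tends to $1$ as $\beta$ grows [22].

### 1.2 Our results

Our first two results assume $X\subseteq F$, which includes the usual discrete setting $X=F$. Let $0<\epsilon\le1$ and $K=k+\lceil\epsilon k\rceil$. Let $\Delta$ be the aspect ratio of the metric.

**Theorem 1.** *Suppose $\delta$ has doubling dimension $d$ and $X\subseteq F$. For some $\rho=O(d/\epsilon)^{d+2}\log(2q)$, every $\rho$-swap local optimum among solutions with at most $K$ centres costs at most $OPT_k$. If the best swap is always taken, this cost is reached within $O(k\log(n\Delta^q))$ iterations.*

This gives a PTAS for the fewest centres meeting a cost budget, since $k<1/\epsilon$ can be handled by enumeration. The swap size also improves on the bound $(d/\epsilon)^{\Theta(d/\epsilon)}$ in [13].

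Next we show that, unlike for $k$-centre, $\epsilon$ can be removed from the exponent of $n$.

**Theorem 2.** *Under the same assumptions, a randomized algorithm returns at most $K$ centres that, with probability at least $1/2$, cost at most $OPT_k$. Its running time is*
$$\exp\big(2^{O(d^3)}(q/\epsilon)^{O(d)}\big)\cdot\mathrm{poly}(n,|F|,\log\Delta),$$
*where the degree of the polynomial is an absolute constant.*

With $\epsilon=1/k$, one extra centre gives the optimal cost in fixed-parameter time. Neither this centre nor the assumption $X\subseteq F$ can be dropped.

**Theorem 3.** *Fix an integer $q\ge1$. In metrics of constant doubling dimension, even with $z=0$:*

*(a) if $X\subseteq F$ is not assumed, then for every $\gamma>0$ it is NP-hard to find $(1-\gamma)k\ln n$ centres of cost at most $OPT_k$;*

*(b) if $X\subseteq F$, computing $OPT_k$ is W[2]-hard with parameter $k$.*

Finally we consider Euclidean $k$-means in arbitrary dimension, with centres allowed anywhere.

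**Theorem 4.** *If $z=0$, one can find $2^{O(k)}\log n$ centres of cost at most $OPT_k$ in polynomial time.*

**Theorem 5.** *Assume the Exponential Time Hypothesis (ETH) and fix $0<\beta<1/2$. No polynomial-time algorithm always finds $k\exp(\log^\beta n)$ centres of cost at most $OPT_k$. This holds (a) with outliers, even for $k=1$, and (b) without outliers, when $k$ is part of the input.*

So for fixed $k$, outliers raise the number of centres needed from $O(\log n)$ to more than any power of $\log n$. We do not know whether the bound in Theorem 4 is tight.

**Outline of the paper.** Theorems 1, 2 and 4 are proved in Sections 2, 3 and 4, respectively. Theorems 3 and 5 are proved in Section 5.

### 1.3 Preliminaries and Notation

Let $m=n-z\ge1$. Points may be colocated. Distinct candidates are at distance between $1$ and $\Delta$, and arithmetic on distances takes unit time. We write $B(p,r)$ for a closed ball.

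The metric has doubling dimension $d\ge1$ if every ball is covered by $2^d$ balls of half the radius. Iterating this gives the following.

**Fact 1.** *For $0<\eta\le1$, any subset of a ball of radius $r$ can be split into at most $(4/\eta)^d$ sets of diameter at most $\eta r$.*

We also use $(1+x)^q\le1+2qx$ for $0\le qx\le1$.

## 2 Local Search in Doubling Metrics

We may assume $|F|>K$, since opening all of $F$ costs nothing. The algorithm is that of [13], with the best swap taken at each step.

> **Algorithm 1.** Start with any set $S$ of $K$ candidates. Find the cheapest $S'$ with $|S'|\le K$ and $|S'\setminus S|,|S\setminus S'|\le\rho$. If it is cheaper than $S$, replace $S$ by $S'$, pad it to $K$ centres, and repeat.

### 2.1 A Supporting Lemma

Any number of centres in a ball can be replaced by a constant number of centres, as far as points that are not very close to their centre are concerned. Some of these points move farther, but their total cost does not increase.

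**Lemma 1.** *Let $0<\eta\le1/2$ and $r>0$. Suppose each point $j$ of a set $Y\subseteq X$ has a weight $\omega_j\ge0$ and a centre $\tau(j)\in B(p,r)$ with $\delta(j,\tau(j))\ge\eta r$. Then some $G\subseteq Y\cup\{p\}$ satisfies*
$$\sum_{j\in Y}\omega_j\,\delta(j,G)^q\le\sum_{j\in Y}\omega_j\,\delta(j,\tau(j))^q$$
*and $|G|\le g(\eta):=(i_0+1)(16/\eta)^d$, where $i_0=\lceil\log_2(16q)\rceil$.*

**Proof.** Open $p$. Split $Y\cap B(p,4r)$ into at most $(16/\eta)^d$ sets of diameter at most $\eta r$, and open a point of each. None of these points is worse off.

For $i\ge2$, let ring $i$ consist of the $j\in Y$ with $2^ir<\delta(j,p)\le2^{i+1}r$, and let $W_i$ be its weighted cost under $\tau$. Points of ring $i$ have $\delta(j,\tau(j))\ge\frac34 2^ir$. There are two ways to treat a ring.

- *Guard it.* Split it into at most $32^d$ sets of diameter at most $2^{i-2}r$, and open a point of each. Every distance drops by a factor of at least $3$, which saves at least $\frac23W_i$.
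- *Send it to $p$.* Every distance grows by at most $r$, hence by a factor of at most $1+2^{1-i}$. For $i\ge i_0$ this loses at most $4q2^{-i}W_i$.

Guard all rings $i<i_0$. Among the rings $i\ge i_0$, guard one of largest cost $W^*$ and send the others to $p$. The loss is at most $8q2^{-i_0}W^*\le W^*/2$, which the saving covers. We opened at most $1+(16/\eta)^d+(i_0-1)32^d\le g(\eta)$ centres. ∎

### 2.2 The Analysis: An Outline

Theorem 1 follows from the next lemma.

**Lemma 2.** *Let $|O|\le k$, $(1+\epsilon)k\le|S|\le2k$ and $\mathrm{cost}(S)>\mathrm{cost}(O)$. For some $\rho=O(d/\epsilon)^{d+2}\log(2q)$, a single $\rho$-swap turns $S$ into a set $S'$ with $|S'|\le|S|$ and*
$$\mathrm{cost}(S')\le\mathrm{cost}(S)-\tfrac1k\big(\mathrm{cost}(S)-\mathrm{cost}(O)\big).$$

We first divide the instance into parts of constant size, using Lemma 1 to cut the links between parts at no cost. Swapping one part may change the number of outliers, so we then combine several parts. As in [13], a few of them open their new centres without closing their old ones.

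Let $I$ and $I^*$ be the sets of $m$ points served by $S$ and by $O$. For every point $j$, let $\sigma(j)$ be its nearest centre in $S$, and let $\delta_j=\delta(j,\sigma(j))$. Set
$$\gamma=\epsilon/40,\qquad L=\lceil4d/\gamma\rceil,\qquad g=g\big(\tfrac1{8L}\big),\qquad t=\lceil g/\gamma\rceil,\qquad T=2\cdot16^dt.$$

### 2.3 Forming the Parts

We maintain a set of *active local* centres, initially $S$, and a set of *active global* centres, initially $O$. A location in both sets counts twice. Each $j\in I^*$ not yet placed in a part has a *target* $\tau(j)$, which is an active global centre. Initially it is the centre of $O$ nearest to $j$.

While at least $t$ centres are active, perform rounds $a=1,2,\dots$ as follows.

1. **Choose three balls.** Let $B(p_a,r_a)$ be a smallest ball that is centred at an active centre and contains at least $t$ active centres. Since $t\ge3$, we have $r_a>0$. By Fact 1, $B(p_a,2r_a)$ splits into at most $16^d$ sets of diameter at most $r_a/2$, so it contains at most $16^dt$ active centres.

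   Put $w_a=r_a/(4L)$, and count the active centres within distance $r_a+4w_ai$ of $p_a$ for $i=0,\dots,L$. Two consecutive counts differ by a factor of at most $16^{d/L}\le2^\gamma\le1+\gamma$. Call these two balls $B_a^-\subseteq B_a^+$, and let $B_a$ be the ball halfway between them. Consecutive radii of these three balls differ by $2w_a$.

2. **Form part $a$.** Let $X_a$ be the set of points in $B_a$ that belong to no earlier part. Split $X_a$ into at most $g$ *pieces* of diameter at most $w_a$, and choose a *delegate* in each piece. Let $S_a$ be the set of active local centres in $B_a^-$. Let $O_a$ consist of the delegates and the active global centres in $B_a^+$.

3. **Update.** Deactivate the local centres in $B_a^+$ and the global centres in $B_a^-$. An unplaced point whose target was deactivated lies outside $B_a$, so it is farther than $w_a$ from that target. Apply Lemma 1 to these points, with unit weights, the ball $B(p_a,2r_a)$ and $\eta=1/(8L)$. Activate the resulting centres, at most $g$ of them, as global centres. Retarget each of these points to the nearest one.

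Each round reduces the number of active centres, because $g<t$. When fewer than $t$ remain, form a last part $A$. It takes all remaining points as $X_A$, all active local centres as $S_A$, and all active global centres as $O_A$. Set $w_A=\infty$, and regard its three balls as the whole space.

**Lemma 3.** $\sum_a\sum_{j\in I^*\cap X_a}\delta(j,O_a)^q\le\mathrm{cost}(O)$.

**Proof.** Consider the cost of the placed points of $I^*$ plus the cost of the unplaced ones at their targets. It starts at $\mathrm{cost}(O)$, and Step 3 does not increase it.

Suppose $j$ is placed in part $a$. If $\delta(j,\tau(j))\le w_a$, then $\tau(j)\in B_a^+$, so $\tau(j)\in O_a$. Otherwise the delegate of $j$ is closer than $\tau(j)$. So Step 2 does not increase the total either. ∎

Say that $j\in I$ is *stranded by part $a$* if $\sigma(j)\in S_a$ but $j\notin X_a$. Such a point is **far** if $\delta_j>w_a$, and **near** otherwise. Far points will be handled by Lemma 1. The next lemma handles near points.

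**Lemma 4.** *There are sets $H_a\subseteq F$ with $\sum_a|H_a|\le(A-1)g$ such that $\delta(j,H_a)\le\delta_j$ for every near point $j$ stranded by part $a$.*

**Proof.** Such a point $j$ lies in $B_a$ but not in $X_a$, so $j\in X_b$ for some $b<a$. Its centre $\sigma(j)$ survived round $b$, so it lies outside $B_b^+$, and $\delta_j>2w_b$. Let $Z$ be the piece of $X_b$ containing $j$, and put its delegate in $H_a$. The delegate is within $w_b<\delta_j$ of $j$.

It remains to show that each piece is used by at most one part. Let $a$ be the first part to use $Z$, because of a point $j$. Every $j'\in Z$ has $\delta_{j'}\le\delta_j+w_b$. Hence
$$\delta(\sigma(j),\sigma(j'))\le2\delta_j+2w_b\le3\delta_j\le3w_a.$$
Thus $\sigma(j')\in B_a^+$. This centre is inactive after round $a$, so no later part strands $j'$. ∎

Let $g_a=g$ for $a<A$ and $g_A=0$. We reserve $g_a$ centres for the far points of part $a$; the last part has no far points. Swapping part $a$ in full then increases the number of centres by at most
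$$u_a=|O_a|+|H_a|+g_a-|S_a|.$$
If $|H_a|>|S_a|$, we now reset $S_a=H_a=\emptyset$. This lowers $u_a$, and part $a$ then strands nobody.

**Lemma 5.** *We have $\sum_au_a\le-\epsilon k/2$ and $A\le1+4k/t$. Every part has $|H_a|\le|S_a|$ and $|O_a|+|S_a|+g_a\le T$.*

**Proof.** For $a<A$, let $n_a\ge t$ be the number of active centres in $B_a^-$ in round $a$. Let $M=\sum_{a<A}n_a$. Then $(A-1)g\le\gamma M$. Each round deactivates at least $n_a$ centres and activates at most $g$, so $M\le3k+\gamma M$. Hence $M\le4k$, which gives the bound on $A$.

It suffices to bound $\sum_a u_a$ before the resets. The sum exceeds $|O|-|S|$ by at most the following contributions.

- The centres activated in Step 3, the delegates, the sets $H_a$ and the reserves $g_a$ each contribute at most $(A-1)g$.
- The active centres in the shells $B_a^+\setminus B_a^-$ contribute at most $\gamma M$ in total. A global one is counted an extra time, and a local one is never closed.

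So $\sum_au_a\le-\epsilon k+5\gamma M\le-\epsilon k/2$. Finally, $|O_a|+|S_a|+g_a\le16^dt+2g\le T$. ∎

### 2.4 Grouping the Parts

Give each $j\in I\cup I^*$ an *owner* $a(j)$. If $j\in I^*$, the owner is the part with $j\in X_a$. Otherwise it is the part with $\sigma(j)\in S_a$, or part $1$ if there is none. Define
$$D_a=|\{j\in I^*:a(j)=a\}|-|\{j\in I:a(j)=a\}|,$$
$$\Gamma_a=\sum_{j\in I^*:\,a(j)=a}\delta(j,O_a)^q-\sum_{j\in I:\,a(j)=a}\delta_j^q.$$
Then $\sum_aD_a=0$. By Lemma 3, $\sum_a\Gamma_a\le\mathrm{cost}(O)-\mathrm{cost}(S)$.

A vector $x\in[0,1]^A$ defines a swap as follows. Open $O_a$ whenever $x_a>0$. Whenever $x_a=1$, also close $S_a$, open $H_a$, and open at most $g_a$ further centres. These last centres come from Lemma 1, applied to the far points stranded by $a$, with centres $\sigma(j)\in B(p_a,2r_a)$, weights $1-x_{a(j)}$ and $\eta=1/(8L)$. Let $S^x$ be the resulting solution.

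**Lemma 6.** *If $\sum_ax_aD_a=0$, then $\mathrm{cost}(S^x)\le\mathrm{cost}(S)+\sum_ax_a\Gamma_a$.*

**Proof.** Give point $j$ the weight $x_{a(j)}\mathbf 1[j\in I^*]+(1-x_{a(j)})\mathbf 1[j\in I]$. These weights lie in $[0,1]$ and sum to $m$. Such a weighted sum of distances is at least the sum of the $m$ smallest, so
$$\mathrm{cost}(S^x)\le\sum_{j\in I^*}x_{a(j)}\,\delta(j,S^x)^q+\sum_{j\in I}(1-x_{a(j)})\,\delta(j,S^x)^q.$$
In the first sum we may replace $S^x$ by $O_{a(j)}$, which is open whenever the coefficient is positive.

We claim that the second sum is at most $\sum_{j\in I}(1-x_{a(j)})\delta_j^q$. Consider $j\in I$ with $x_{a(j)}<1$.

- If $\sigma(j)$ stays open, its distance does not increase.
- Otherwise $\sigma(j)\in S_b$ with $x_b=1$. Then $b\ne a(j)$, so $j\in I^*$ and $j$ is stranded by $b$. If $j$ is near, Lemma 4 applies. The far points stranded by $b$ satisfy the bound in total, by Lemma 1.

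Adding the two bounds proves the lemma. ∎

### 2.5 Analyzing Algorithm 1

**Proof of Lemma 2.** Let $\theta=\min\{1,6T/(\epsilon k)\}$, so $\theta\ge1/k$. If $\theta=1$, take $x=\mathbf 1$. Then $|S^x|\le|S|$ by Lemma 5.

Otherwise let $x$ be a vertex minimizing $\sum_ax_a\Gamma_a$ over the polytope
$$x\in[0,1]^A,\qquad\sum_ax_aD_a=0,\qquad\sum_ax_au_a\le-3T,\qquad\sum_ax_a\le\theta A.$$
By Lemma 5, the polytope contains $\theta\mathbf 1$. A vertex has at most three fractional coordinates. A fractional part adds at most $|O_a|\le x_au_a+|O_a|+|S_a|\le x_au_a+T$ centres. So again $|S^x|\le|S|$.

In both cases $\sum_ax_a\Gamma_a\le\theta\sum_a\Gamma_a$, and Lemma 6 gives the required decrease in cost. At most $\theta A+3\le4+48\cdot16^d/\epsilon$ parts are involved. Each opens at most $T$ centres and closes at most $T$. Since $T=O(d/\epsilon)^{d+1}\log(2q)$, the bound on $\rho$ follows. ∎

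**Proof of Theorem 1.** A local optimum with fewer than $K$ centres has cost $0$, since otherwise it could open a centre at a served point of positive cost. A local optimum with $K$ centres costs at most $OPT_k$ by Lemma 2.

To bound the number of iterations, take $\rho$ from Lemma 2 for $\epsilon/4$. If $\epsilon k<2$, then $K\le\rho$ and one swap suffices. Otherwise $K\ge(1+\epsilon/4)(k+1)$, so Lemma 2 applies with $k+1$ in place of $k$. While the gap $\mathrm{cost}(S)-OPT_{k+1}$ is positive, each iteration multiplies it by at most $1-1/(k+1)$. After $O(k\log(n\Delta^q))$ iterations it is below $1$, and we stop.

If $OPT_k>0$, opening one more centre at a served point shows $OPT_{k+1}\le OPT_k-1$, so $\mathrm{cost}(S)\le OPT_k$. If $OPT_k=0$, then $\mathrm{cost}(S)<1$, which forces $\mathrm{cost}(S)=0$. ∎

## 3 A Fixed-Parameter Algorithm

We prove Theorem 2 by dynamic programming over a random hierarchy, in the tradition of [7, 19, 23]. As in [7], we repair the rare places where the hierarchy cuts badly.

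The usual programs round distances at every scale, which we cannot afford. We first spend half of the extra centres so that every scale around a centre has cost $O(f)$, while saving $\epsilon kf/2$, for some number $f$. We then round at only $O(k)$ pairs of a centre and a scale, where the constants depend on $d$, $q$ and $\epsilon$. Everywhere else, the program remembers one centre exactly.

### 3.1 The Dynamic Program

We use the following variant of the split tree of [23]. It is proved in Appendix A.

**Lemma 7.** *Let $b=49\cdot144^d$. One can efficiently sample nested partitions of $F$ into cells, one partition for each level $\ell\in\mathbb Z$, such that for every integer $e\ge1$:*

1. *cells of level $\ell$ have diameter at most $b^\ell$;*
2. *a ball of radius $b^{\ell+e}$ meets at most $b^{O(de)}$ cells of level $\ell$;*
3. *a fixed set of diameter at most $b^{\ell-e}$ meets more than one cell of level $\ell$ with probability at most $b^{-(e-1)/2}$.*

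Let $h\ge5$ be an integer, to be fixed later. Form the tree of cells from level $-h$ up to a level $\ell_{\max}=O(1+\log\Delta)$ that has a single cell. Its leaves are the candidates, and each point sits at a leaf.

Make the tree binary by inserting auxiliary nodes. An auxiliary node is a union of children of a cell, and it has the level of that cell. Thus every node $C$ has diameter at most $b^{\ell(C)}$.

A *plan* gives each node $C$ a *bag* $\mathcal B(C)$ of nodes, some of which are marked as *bought at $C$*. Each $U\in\mathcal B(C)$ that is not bought at $C$ must obey these rules.

- If $U\ne C$, then $U$ is in the bag of the next node on the tree path from $C$ to $U$.
- If $U=C$, then some child $C'$ of $C$ has $C'\in\mathcal B(C')$.

A point $j$ at leaf $C$ is charged $\min_{U\in\mathcal B(C)}\max_{v\in U}\delta(j,v)^q$, or $\infty$ if the bag is empty. The cost of the plan is the sum of the $m$ smallest charges.

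Given a plan, open an arbitrary candidate of the bought node for each purchase. Following the rules from any $U\in\mathcal B(C)$ leads to a purchase of $U$ or of a descendant of $U$. So $U$ contains an open centre, and the solution costs no more than the plan.

For $\ell(C)\le\lambda\le\ell_{\max}$, let $\mathcal L(C,\lambda)$ be the set of cells that have level in $[\lambda-2h,\lambda+h]$ and are at distance at most $b^{\lambda+h+2}$ from $C$. By Lemma 7, $|\mathcal L(C,\lambda)|\le b^{O(dh)}$. Call $\mathcal B(C)$ *small* if, apart from $C$ itself and one arbitrary leaf, it is contained in some $\mathcal L(C,\lambda)$.

The algorithm finds a cheapest plan with small bags and at most $K$ purchases. A table entry specifies a node, its marked bag, the number of purchases in its subtree, and the number of points served in its subtree. Each rule involves only a node and its parent, or a node and its children. So the table can be filled bottom-up, in time $\exp(b^{O(dh)})\cdot\mathrm{poly}(n,|F|,\log\Delta)$.

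It remains to show that a good plan exists with probability at least $1/2$.

### 3.2 A Sparse Reference Solution

Take an optimal solution with $k$ centres, and let $I$ be its set of served points. Add $\lceil\epsilon k/2\rceil$ centres greedily, each time minimizing the cost of $I$. Call the result $O$, so $|O|\le2k$.

Let $f$ be the largest saving that one further centre could achieve. The saving of a candidate can only shrink as centres are added, so each greedy step saved at least $f$. Writing $\delta_j^*=\delta(j,O)$, we get
$$\sum_{j\in I}(\delta_j^*)^q\le OPT_k-\epsilon kf/2.\tag{1}$$

Order $O$ by farthest-first traversal. Let $r(o)$ be the distance from $o$ to the earlier centres, with $r=\infty$ for the first. Put $M_i=\{o\in O:r(o)>b^{i-h}\}$. These sets shrink as $i$ grows, and every centre of $O$ is within $b^{i-h}$ of $M_i$. Also $\delta(o,o')\ge\min\{r(o),r(o')\}$ for distinct $o,o'\in O$.

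For $u\in M_i$, let $Z(u,i)$ be the set of $j\in I$ with $b^i\le\delta_j^*<b^{i+1}$ whose nearest member of $M_i$ is $u$, breaking ties arbitrarily. These points satisfy
$$\delta(j,u)\le\delta_j^*+b^{i-h}\le2\delta_j^*<2b^{i+1}.\tag{2}$$
By Fact 1, $Z(u,i)$ splits into at most $(16b)^d$ sets of diameter at most $b^i/2$. A centre opened in one of these sets saves at least half of its cost. Hence
$$\sum_{j\in Z(u,i)}(\delta_j^*)^q\le\kappa f,\qquad\text{where }\kappa=2(16b)^d.\tag{3}$$

A pair $(u,i)$ with $u\in M_i$ is **crowded** if another member of $M_i$ lies within $b^{i+h}$ of $u$. Otherwise it is **lone**. A *run* of $u$ is a maximal interval $[i_0,i_1]$ of values $i$ for which $(u,i)$ is lone. Its ends may be infinite.

**Lemma 8.** *There are at most $12hk$ crowded pairs. Moreover, let $[i_0,i_1]$ be a run of $u$.*

1. *If $i_0$ is finite, then $(u,i_0-1)$ is crowded. If $i_1$ is finite, then $(u,i_1+1)$ is crowded.*
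2. *For $i$ in the run and $j\in Z(u,i)$, we have $\delta(j,u)\le\delta_j^*+b^{i_0-h}$, where $b^{-\infty}=0$.*

**Proof.** Call $u\in M_i$ *young at $i$* if $r(u)\le2b^{i+h}$. Each centre is young for at most $2h+1$ values of $i$. The members of $M_i$ that are not young are more than $2b^{i+h}$ apart. So each crowded one among them has a young centre within $b^{i+h}$, and these young centres are distinct. The number of crowded pairs is therefore at most $2(2h+1)|O|\le12hk$.

For the first item, we need only check that $u\in M_{i_1+1}$. If not, then $r(u)\le b^{i_1+1-h}$. The earlier centre at distance $r(u)$ would then make $(u,i_1)$ crowded.

For the second item, suppose $(u,l)$ is lone and $o\in O$ has $\delta(o,u)\le b^{l+h}/2$. Some member of $M_l$ is within $b^{l-h}$ of $o$. It is within $b^{l+h}$ of $u$, so it equals $u$. Hence $\delta(o,u)\le b^{l-h}$.

Now let $o$ be the centre of $O$ nearest to $j$. By (2), $\delta(o,u)\le3b^{i+1}$. Applying the observation for $l=i,i-1,\dots,i_0$ gives $\delta(o,u)\le b^{i_0-h}$. ∎

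### 3.3 Building the Plan

Put every node that contains a centre of $O$ in its own bag. Buy each leaf in $O$ at itself. This serves the points with $\delta_j^*=0$ at no charge.

To *route* a point $j$ to a node $U$ means to put $U$ in every bag on the path from the leaf of $j$ to $U$. Treat each $j\in Z(u,i)$ as follows.

- **The pair $(u,i)$ is crowded.** If $j$ and $u$ share a cell of level $i+h$, route $j$ to the level-$(i-h)$ cell of $u$. Otherwise route $j$ to its own level-$i$ cell, and buy that cell at itself.
- **The value $i$ lies in a run $[i_0,i_1]$ of $u$.** Route $j$ to the leaf $u$. However, if the level-$(i_1+h-1)$ cell of $j$ does not contain $u$, end the path at that cell and buy the leaf $u$ there.

Here a cell of level above $\ell_{\max}$ means the root. Identical purchases are made only once. Both rules of a plan hold by construction.

**Lemma 9.** *All bags are small.*

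**Proof.** Fix a node $C$ of level $\ell$. Let $\lambda=\max\{\ell,\lfloor\log_b\delta(C,O)\rfloor\}$, with $\lambda=\ell$ if $C$ meets $O$.

Suppose $C$ receives a cell $U$ from a point $j$ of a crowded pair $(u,i)$. Then $\ell\le i+h$, and there are two cases.

- If $j\in C$, then $\delta(C,O)\le\delta_j^*\le\delta(C,O)+b^\ell$. This gives $i-1\le\lambda\le i+h$.
- Otherwise $C$ is $U$ or an ancestor of $U$, and it contains $u$. Then $\lambda=\ell\in[i-h,i+h]$.

So $|i-\lambda|\le h$. The cell $U$ has level $i$ or $i-h$, and it is within $2b^{i+1}$ of $C$. Hence $U\in\mathcal L(C,\lambda)$.

It remains to show that runs put at most one leaf in $\mathcal B(C)$. Suppose $C$ receives the leaf $u$ from a point $j\in Z(u,i)$, in a run ending at $i_1$. Then $C$ contains $j$ or $u$, and $\ell\le i_1+h-1$. So $i_u=\max\{i,\ell-h+1\}$ lies in the run, and
$$\delta(y,u)\le b^\ell+2b^{i+1}\le2b^{i_u+h-1}\qquad\text{for all }y\in C.$$

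Suppose $C$ also receives a leaf $v\ne u$ in this way. By symmetry assume $i_v\ge i_u$, so that $v\in M_{i_u}$. Some $y\in C$ is either $v$ or a point routed to $v$. By (2), $\delta(y,v)\le2\delta(y,O)\le2\delta(y,u)$. Therefore
$$\delta(u,v)\le3\delta(y,u)\le6b^{i_u+h-1}\le b^{i_u+h}.$$
This contradicts the fact that $(u,i_u)$ is lone. ∎

**Proof of Theorem 2.** We first bound the charges of the points of $I$.

A point of a crowded pair is charged for a distance of at most $\delta_j^*+2b^{i-h}$ in the first case, and at most $b^i\le\delta_j^*$ in the second. By (3), each crowded pair adds at most $4qb^{-h}\kappa f$ to the left side of (1).

By Lemma 8 and (3), a run with finite $i_0$ adds at most
$$\sum_{i\ge i_0}2qb^{-h-(i-i_0)}\kappa f\le4qb^{-h}\kappa f.$$
There are at most $12hk$ such runs, and the other runs add nothing. So the total excess is at most $96hq\kappa b^{-h}\cdot kf$.

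Next we count the purchases beyond $O$. A crowded pair causes purchases only if $B(u,2b^{i+1})$ is split at level $i+h$. A run causes purchases only if $i_1$ is finite and $B(u,2b^{i_1+1})$ is split at level $i_1+h-1$. These balls do not depend on the hierarchy. By Lemma 7, each event has probability at most $b^{-(h-4)/2}$ and causes at most $b^{O(d)}$ purchases. The expected number of extra purchases is thus at most $24hk\cdot b^{O(d)-h/2}$.

Choose $h=O(d+\log_b(q/\epsilon))$ so that the excess is at most $\epsilon kf/2$ and this expectation is at most $\epsilon k/4$. By (1), the plan costs at most $OPT_k$. With probability at least $1/2$ there are fewer than $\epsilon k/2$ extra purchases. The total is then at most $k+2\lceil\epsilon k/2\rceil-1\le K$.

Finally, $b^{O(dh)}=2^{O(d^3)}(q/\epsilon)^{O(d)}$, which gives the running time. ∎

## 4 Euclidean Metrics of Arbitrary Dimension

Here we prove Theorem 4. Projecting onto $O(k/\epsilon)$ principal components is known to preserve $k$-means costs within $1+\epsilon$, up to an additive constant [6, 12]. We use the same calculation, but charge its error to the cost of the *projected* instance, where extra centres can pay for it. As usual, we treat the singular value decomposition as exact.

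Let the rows of a matrix $A$ be the points, and let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. Write $A=B+E$, where $B$ is the projection of the rows onto the top $3k$ right singular vectors. Let $V$ be the optimal $k$-means cost of the rows of $B$.

A partition into $k$ clusters corresponds to an orthogonal projection $P$ of rank $k$, which replaces each row by the mean of its cluster. The cost of the partition is
$$\|A-PA\|_F^2=\|B-PB\|_F^2+\|E\|_F^2-\|PE\|_F^2.$$
The Eckart–Young theorem gives $V\ge\sum_{i=k+1}^{3k}s_i^2\ge2ks_{3k+1}^2$. Therefore $\|PE\|_F^2\le ks_{3k+1}^2\le V/2$, and
$$OPT_k\ge V/2+\|E\|_F^2.$$
Centres in the row space of $B$ cost exactly $\|E\|_F^2$ more on $A$ than on $B$. So it suffices to serve the rows of $B$ from that space at cost $V/2$.

For this we use the exponential grid of [16]. Compute an $\alpha$-approximate solution $S$ for $B$ with $\alpha=O(1)$ [18]. Let $nR^2$ be its cost; we are done if $R=0$. Put $\eta=1/(2\sqrt\alpha)$.

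Divide each cluster into the rows $y$ with $\delta(y,S)\le R$, which form class $0$, and $O(\log n)$ classes $2^{i-1}R<\delta(y,S)\le2^iR$. In class $i$, open a maximal set of rows whose pairwise distances exceed $\eta2^{i-1}R$. The dimension is at most $3k$, so this set has size $2^{O(k)}$.

Each row $y$ is now within $\eta\max\{\delta(y,S),R\}$ of a centre. The cost is at most $2\eta^2nR^2\le V/2$, and there are $2^{O(k)}\log n$ centres in total. ∎

## 5 Lower Bounds

### 5.1 Doubling Metrics

Let $\delta_0$ be a doubling metric whose nonzero distances are at least $1$. Add $1$ or $2$ to each nonzero distance, symmetrically but otherwise arbitrarily. The result is a sum of two metrics, and it is within a factor $3$ of $\delta_0$. So it is again a doubling metric.

This shows that Lemma 1 has no pointwise version. Place centres $c_1,\dots,c_N$ at unit spacing on a line. Place a point $j_i$ at distance $4^iN$ from all these centres and from $j_1,\dots,j_{i-1}$. Add $1$ to each distance $\delta_0(j_i,c_i)$ and $2$ to all others. Then only $c_i$ and $j_i$ itself serve $j_i$ as well as $c_i$ does, so $N$ centres are needed to leave no point worse off.

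**Proof of Theorem 3.** Take a set cover instance with $N$ elements. Let $M\ge3$ be at least the number of elements plus the number of sets. In both constructions, we add $2$ to the distance between an element and a set that does not contain it, and $1$ to every other distance.

*(a)* Put the elements at unit spacing on one segment, and the sets at unit spacing on another. Let $\delta_0=M$ between the two segments. This metric has constant doubling dimension. Let $X$ be the elements and $F$ the sets.

A solution costs at most $N(M+1)^q$ exactly when it is a cover. Trying all $k$, we would approximate set cover within $(1-\gamma)\ln N$, which is NP-hard [10].

*(b)* Use the segment of elements together with $k$ *gadgets*. Each gadget has its own copy of the segment of sets, and three *anchors*. The distances $\delta_0$ are as follows.

- Within a gadget, an anchor is at distance $M$ from each set and $2M$ from the other anchors.
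- Locations in distinct gadgets $a$ and $a'$ are at distance $2M|a-a'|$.
- Elements are at distance $2Mk$ from every location in a gadget.

This is again a metric of constant doubling dimension. Every location is a candidate. Put one point on each element and $W=2N(2Mk+1)^q$ points on each anchor.

Measure the cost of the anchors in units of $W(M+1)^q$. An unopened anchor costs $1$ if a set of its gadget is open. Otherwise it costs at least $(2M+1)/(M+1)\ge7/4$. So a gadget holding $s$ centres costs at least $3-\frac32(s-1)$. It costs at least $\frac12$ more than this if it is empty, or if its only centre is an anchor.

Summing over the gadgets, $k$ centres leave the anchors with cost at least $3k+\frac12$ unless they consist of one set from each gadget. By the choice of $W$,
$$OPT_k\le3kW(M+1)^q+N(2Mk+1)^q$$
holds exactly when $k$ sets cover the elements. Deciding this is W[2]-hard [11]. ∎

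### 5.2 Euclidean $k$-Means

For a matrix $A$ with rows $a_1,\dots,a_N$, let $\nu=\max_{\|v\|_2=1}\|Av\|_4$ be its $2\to4$ norm. We use the following result of Barak et al. [2, Theorems 2.5 and 9.4].

> Assuming ETH, for every $0<\beta'<1/2$, no polynomial-time algorithm approximates the $2\to4$ norm of an $N\times N$ matrix within a factor $\exp(\log^{\beta'}N)$.

Bounds on moments control the means of small subsets. This connection underlies [2], and it is used for robust mean estimation in [17]. We need it in the following form, where $H=\sum_{i\le N}1/i$ and $A\neq0$.

**Lemma 10.** *Every set $T$ of rows has $\|\sum_{j\in T}a_j\|^2\le\nu^2|T|^{3/2}$. There are also a unit vector $v$, a number $y>0$ and a set $T^*$ of rows such that $\langle a_j,v\rangle\ge y$ for all $j\in T^*$, and $|T^*|y^4\ge\nu^4/(2H)$.*

**Proof.** The first claim is Hölder's inequality. For the second, take $v$ attaining $\nu$, with its sign chosen so that the positive inner products $y_1\ge y_2\ge\cdots$ satisfy $\sum_iy_i^4\ge\nu^4/2$. Some $i$ has $iy_i^4\ge\nu^4/(2H)$. Let $T^*$ be the first $i$ rows in this order, and let $y=y_i$. ∎

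**Proof of Theorem 5.** Suppose such an algorithm exists, and put $\Lambda=\exp(\log^\beta n)$. For each $m=1,\dots,N$ we build an instance with $n=N^{O(1)}$ points, and we derive a lower bound on $\nu^2$ from the cost of the algorithm's output. For $m=|T^*|$ this bound will be within a factor $O(\sqrt{H\Lambda})$ of $\nu^2$. The largest of the bounds then contradicts the result above, for any $\beta'\in(\beta,1/2)$.

Serving a set $T$ of points from one centre costs at least
$$\sum_{x\in T}\|x\|^2-\frac1{|T|}\Big\|\sum_{x\in T}x\Big\|^2,$$
with equality at the mean. Call the subtracted term the *gain* of $T$.

*(a)* Scale $A$ to be integral, and let $R=\max_j\|a_j\|\le\nu$. Extend each row to have norm exactly $R$, using new coordinates that no other row uses. Integer coordinates suffice, since the binary expansion writes $R^2-\|a_j\|^2$ as a short sum of squares. Use these $N$ points, with $k=1$ and $z=N-m$.

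Let $G$ be $mR^2$ minus the cost of the output. By Lemma 10, a cluster $T$ has gain at most $\nu^2\sqrt{|T|}+R^2\le2\nu^2\sqrt{|T|}$. The output has at most $\Lambda$ clusters, of total size $m$. So $G\le2\nu^2\sqrt{\Lambda m}$.

For $m=|T^*|$, the output is at least as good as the single cluster $T^*$. Hence $G\ge my^2\ge\nu^2\sqrt{m/(2H)}$. So $G/(2\sqrt{\Lambda m})$ is the required bound.

*(b)* Pad $A$ with zero rows so that $N$ is a power of two. Let $t=\lceil N/m\rceil$ and $k=t+1\le3N/m$. Let $(s_i,j_i)$, $i=1,\dots,t$, be uniform in $\{\pm1\}\times[N]$ and $4$-wise independent. Polynomials of degree at most $3$ over the field of size $2N$ give such a sample space of size $n=(2N)^4$. For each sample, create the point
$$x=(s_1a_{j_1},\dots,s_ta_{j_t}).$$

For a unit vector $w=(w_1,\dots,w_t)$, the variables $Y_i=s_i\langle a_{j_i},w_i\rangle$ are symmetric and $4$-wise independent. They satisfy $\mathbb EY_i^4\le\|w_i\|^4\nu^4/N$. Hence
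$$\mathbb E\langle x,w\rangle^4\le3\Big(\sum_i\sqrt{\mathbb EY_i^4}\Big)^2\le3\nu^4/N.$$
By Hölder's inequality, a cluster holding a fraction $p$ of the points has gain at most $n\nu^2\sqrt{3p/N}$. Let $nG$ be $\sum_x\|x\|^2$ minus the cost of the output. Summing over its at most $k\Lambda$ clusters gives $G\le\nu^2\sqrt{3k\Lambda/N}$.

Now let $m=|T^*|$. Say that block $i$ *hits* if $s_i=1$ and $j_i\in T^*$. This has probability $p=m/(2N)$. Let cluster $i$ consist of the points for which block $i$ is the only hit, and put the remaining points in cluster $t+1$.

Since $(t-1)p\le1/2$, pairwise independence shows that cluster $i\le t$ holds at least a $p/2$ fraction of the points. Block $i$ of its mean has inner product at least $y$ with $v$. The output is at least as good as this $k$-clustering, so
$$G\ge\frac{tpy^2}{2}\ge\frac{y^2}{4}\ge\frac{\nu^2}{4\sqrt{2Hm}}.$$
Thus $G\sqrt{N/(3k\Lambda)}$ is always at most $\nu^2$, and for $m=|T^*|$ it is at least $\nu^2/(12\sqrt{2H\Lambda})$. ∎

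## A Proof of Lemma 7

Every cell will have a *leader*. At levels $\ell\le0$ the cells are singletons, and each is its own leader.

For $\ell\ge1$, fix an ordered maximal set $N_\ell\subseteq F$ whose pairwise distances exceed $b^{\ell-1}$. Draw $R_\ell$ uniformly from $[b^{\ell-1},2b^{\ell-1}]$, independently for each level. Assign each cell of level $\ell-1$ to the first member of $N_\ell$ within distance $R_\ell$ of its leader. The cells assigned to the same member merge into a cell of level $\ell$, led by that member. The same rule reproduces the singletons at levels $\ell\le0$, so we may regard it as applying at all levels.

By induction, a cell of level $\ell$ lies within $3b^{\ell-1}$ of its leader. This gives the first property. Distinct cells of level $\ell$ have leaders more than $b^{\ell-1}$ apart, so Fact 1 gives the second.

For the third, let $Z$ have diameter at most $b^{\ell-e}$. Fix a level $l$ with $\ell-e+2\le l\le\ell$, and condition on all lower levels. The leaders of the level-$(l-1)$ cells that meet $Z$ form a set of diameter at most $7b^{l-2}$.

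These leaders are all assigned to the same member of $N_l$ unless, for some $v\in N_l$, the ball $B(v,R_l)$ contains some but not all of them. Such a $v$ lies in a fixed ball of radius $3b^{l-1}$, so there are at most $12^d$ choices by Fact 1. Each choice separates the leaders with probability at most $7/b$. So $Z$ is split at level $l$ with conditional probability at most $7\cdot12^d/b=b^{-1/2}$.

If $Z$ is split at level $\ell$, then it is split at all $e-1$ of these levels. This has probability at most $b^{-(e-1)/2}$. ∎
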